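\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks]{hyperref}

\newcommand\N{\mathbb N}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\COP{\mathrm{COP}}
\newcommand\SPN{\mathrm{SPN}}
\newcommand\MK{\mathcal K}
\newcommand\MQ{\mathcal Q}
\newcommand\MS{\mathcal S}
\newcommand\MC{\mathcal C}
\newcommand\MF{\mathcal F}
\newcommand\poly{\mathrm{poly}}
\newcommand\Tr{\operatorname{Tr}}
\newcommand\Diag{\operatorname{Diag}}
\newcommand\ep{\varepsilon}
\newcommand\iu{\mathrm i}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}

\title[Sum-of-squares bounds for copositive programs]{Polynomial-time computability of sum-of-squares bounds for copositive programs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

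\begin{document}

\begin{abstract}
Copositive programs are commonly approximated by the sum-of-squares hierarchies of Parrilo, de Klerk \& Pasechnik and of Pe\~na, Vera \& Zuluaga. Palomba, Slot, Vargas \& Mastrolilli (2025) proved that each fixed level of these hierarchies can be approximated in polynomial time, under a boundedness assumption and a strict feasibility assumption. We give a short proof of their theorem that covers both hierarchies at once. Parseval's identity bounds the trace of every certificate, and one penalty variable yields a semidefinite program with an explicit diagonal interior point. The strictly feasible point in the hypothesis only has to exist: the algorithm does not use it.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{copositive cone} $\COP_n$ consists of the symmetric matrices $M\in\MS^n$ that satisfy $x^TMx\ge0$ on the nonnegative orthant. Given $A_1,\dots,A_m,C\in\MS^n$ and $b\in\R^m$, write $M(y):=\sum_{i=1}^m y_iA_i-C$. The associated \emph{copositive program} is
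\begin{equation}\label{CP}\tag{CP}
 \min\{b^Ty : M(y)\in\COP_n\}.
\end{equation}
Such programs can express the stability number of a graph~\cite{dKP02}, so they are NP-hard. One therefore replaces $\COP_n$ by smaller cones that have semidefinite descriptions of polynomial size. This alone does not give a polynomial-time algorithm, because a small semidefinite program (SDP) may have only solutions of exponential bit size. Palomba, Slot, Vargas \& Mastrolilli~\cite{PSVM25} found two conditions under which such an algorithm does exist. The purpose of this paper is to prove their theorem more simply.

\subsection{Sum-of-squares relaxations}
Fix $r\in\N$. For $M\in\MS^n$, let
\[
 f_M(x):=\Big(\sum_{i=1}^n x_i^2\Big)^r(x^{\circ2})^TMx^{\circ2},\qquad\text{where } x^{\circ2}=(x_1^2,\dots,x_n^2).
\]
The cone $\MK_n^{(r)}$ of Parrilo~\cite{Par00} and de Klerk \& Pasechnik~\cite{dKP02} is the set of $M$ for which $f_M$ is a sum of squares. The cone $\MQ_n^{(r)}$ of Pe\~na, Vera \& Zuluaga~\cite{PVZ07} is the set of $M$ for which
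\begin{equation}\label{eq:Q}
 \Big(\sum_{i=1}^n x_i\Big)^r x^TMx=\sum_{|\beta|=r}x^\beta\, x^TP_\beta x+\sum_{|\alpha|=r+2}c_\alpha x^\alpha
\end{equation}
with matrices $P_\beta\succeq0$ and scalars $c_\alpha\ge0$. Let $\SPN_n$ be the set of sums $P+N$ with $P\succeq0$ and $N\in\MS^n$ entrywise nonnegative. These three convex cones satisfy
\begin{equation}\label{eq:incl}
 \SPN_n\subseteq\MQ_n^{(r)}\subseteq\MK_n^{(r)}\subseteq\COP_n.
\end{equation}
The first inclusion holds because $(\sum_i x_i)^r$ has nonnegative coefficients, and the second follows by substituting $x^{\circ2}$ for $x$ in~\eqref{eq:Q}. We obtain two upper bounds on~\eqref{CP}:
\begin{equation}\label{CPC}\tag{CP-$\MC$}
 p_{\MC}:=\min\{b^Ty : M(y)\in\MC\},\qquad \MC\in\{\MK_n^{(r)},\MQ_n^{(r)}\}.
\end{equation}

\subsection{Our contributions}
We give a new proof of the following theorem. As in~\cite{PSVM25}, the data of~\eqref{CP} are rational and have total bit size $\poly(n)$.

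\begin{thm}[{\cite[Thm.~1.3]{PSVM25}}]\label{thm:main}
Fix $r\in\N$, let $\MC$ be $\MK_n^{(r)}$ or $\MQ_n^{(r)}$, and assume:
\begin{description}
 \item[(PBOS)] Some optimal solution $y^*$ of~\eqref{CPC} has $\|y^*\|_\infty\le2^{\poly(n)}$.
 \item[(intSPN)] We have $M(\bar y)=P+N$ for some $\bar y\in\Q^m$ and $P,N\in\MS^n$ of bit size $\poly(n)$, where $\lambda_{\min}(P)\ge2^{-\poly(n)}$ and $N$ is entrywise nonnegative.
\end{description}
Then a number within $\ep>0$ of $p_{\MC}$ can be found in time $\poly(n,\log(1/\ep))$.
\end{thm}

Besides being shorter, the proof gives slightly more. The starting point of the algorithm in~\cite{PSVM25} is built from $\bar y$, $P$ and $N$, whereas our algorithm needs none of them (see Observation~\ref{obs:more}).

\subsection{Technical overview}
Like the original proof, ours ends with the classical fact that an SDP can be solved in polynomial time once suitable balls inside and around its feasible region are known (Theorem~\ref{thm:sdp}). All the work lies in finding these balls, and we simplify both halves.

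\subsubsection*{The outer ball}
In~\cite{PSVM25}, certificates are bounded through a chain of five statements (Lemmas~2.2, 2.3 and~3.1, Theorem~3.2 and Corollary~3.3 there). The chain imports a coefficient inequality from~\cite{KHJ17} and a result on balls in semialgebraic sets from~\cite{GPS23}. We replace it by Lemma~\ref{lem:trace}, which uses only Parseval's identity: after the substitution $x_j=2\cos\theta_j$, the coefficients of a form appear unchanged among its Fourier coefficients.

\subsubsection*{The inner ball}
In~\cite[Secs.~4.1 and~4.2]{PSVM25}, each cone has its own SDP and its own construction that turns $P+N$ into a positive definite certificate. We describe both cones by one Gram matrix condition, and we relax the constraint to $M(y)+tJ\in\MC$, where $J$ is the all-ones matrix and $t\geq 0$ is penalized in the objective. For $y=0$ and large $t$, this matrix has positive entries and hence a \emph{diagonal} positive definite certificate. Condition (intSPN) enters only through one convex combination, which shows that the optimal value is unchanged (Lemma~\ref{lem:penalty}).

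\subsection{Related work}
O'Donnell~\cite{OD17} showed that low-degree sum-of-squares proofs can require exponentially many bits. Raghavendra \& Weitz~\cite{RW17} gave conditions that exclude this. They average a certificate against a measure and bound the least nonzero eigenvalue of the moment matrix. Gribling, Polak \& Slot~\cite{GPS23} extended this method, and both papers obtain eigenvalue bounds from an integrality argument. More recently, G\"artner, Magron \& Vallentin~\cite{GMV26} solved the weak membership problem for the cone of sums of squares in polynomial time. Their Lemma~5.1 is the closest result to our Lemma~\ref{lem:trace}. It bounds Gram matrices by averaging over the sphere, and the eigenvalue involved is estimated using spherical harmonics. None of these papers states Theorem~\ref{thm:main}, and the only earlier proof of it that we know is that of~\cite{PSVM25}.

The ingredients of our proof are known, and our contribution is their combination. Lemma~\ref{lem:trace} is the averaging argument of~\cite{RW17}, for a measure that makes the eigenvalue bound immediate. The cosine substitution was used by Visser~\cite{Vis46} to isolate the leading form of a polynomial. The penalty variable is the big-$M$ method (see~\cite[Sec.~6]{VB96}), and deducing exactness of a penalty from a Slater point is classical (see, e.g.,~\cite{Zan67}). From~\cite{PSVM25} we keep the encoding of $y$ by diagonal slack entries, and the idea that a multiple of $J$ can be split off from $P$ and contributes a positive diagonal to a certificate.

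\section{Preliminaries}

\subsection{Notations and bit size}
We put $d:=r+2$. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry. We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|_F$ for its norm. Comparing eigenvalues gives $\|Z\|_F\le\Tr Z$ for $Z\succeq0$.

Running times refer to the Turing model. Each $\poly(n)$ in the hypotheses of Theorem~\ref{thm:main} is a polynomial fixed in advance, on which the algorithm may depend, as it does in~\cite{PSVM25}.

\subsection{Semidefinite programming}
The following theorem of Gr\"otschel, Lov\'asz \& Schrijver~\cite{GLS81} is the only algorithmic result we use.

\begin{thm}[{see \cite[Thm.~1.1]{dKV16}}]\label{thm:sdp}
Let $V\subseteq\MS^s$ be an affine subspace given by rational linear equations, let $\MF=\{Z\in V:Z\succeq0\}$, and let $B\in\MS^s$ be rational. Suppose we are given a rational $Z_0\in\MF$ and rationals $R_1,R_2,\ep>0$ such that
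\[
 \{Z\in V:\|Z-Z_0\|_F\le R_1\}\subseteq\MF\subseteq\{Z\in V:\|Z-Z_0\|_F\le R_2\}.
\]
Then a rational $Z\in\MF$ that minimizes $\langle B,Z\rangle$ over $\MF$ to within $\ep$ can be found in time polynomial in $s$, $\log(R_2/R_1)$, $\log(1/\ep)$ and the bit size of $B$, $Z_0$ and the equations.
\end{thm}

\subsection{Gram matrices}\label{sec:gram}
We describe both cones by the Gram matrix method~\cite{CLR95}. Let $v$ be the following vector of monomials of degree $d$, divided into blocks.
\begin{itemize}
 \item For $\MC=\MK_n^{(r)}$, there is a single block, which lists all monomials of degree $d$.
 \item For $\MC=\MQ_n^{(r)}$, there is a block $(x^\beta x_1^2,\dots,x^\beta x_n^2)$ for each $|\beta|=r$, and a block $(x^\alpha)$ of length one for each $|\alpha|=d$.
\end{itemize}
In both cases $v$ has length at most $2n^d$, no monomial is repeated within a block, and every monomial of degree $d$ occurs in $v$ at least once and at most $n+1$ times.

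A \emph{Gram matrix} of $M\in\MS^n$ is a symmetric matrix $X$, block diagonal with respect to these blocks, such that $f_M=v^TXv$. Then
\begin{equation}\label{eq:gram}
 M\in\MC\iff M\text{ has a Gram matrix }X\succeq0.
\end{equation}
For $\MK_n^{(r)}$, this holds because a form of degree $2d$ can only be a sum of squares of forms of degree $d$. For $\MQ_n^{(r)}$, the identity $f_M=v^TXv$ is exactly~\eqref{eq:Q} with $x^{\circ2}$ in place of $x$, the blocks of $X$ being the $P_\beta$ and the $c_\alpha$.

We will also use the expansion
\begin{equation}\label{eq:expand}
 f_M(x)=\sum_{i_1,\dots,i_d=1}^n M_{i_1i_2}\,(x_{i_1}\cdots x_{i_d})^2.
\end{equation}

\section{Bounding the trace in sum-of-squares proofs}

\begin{lemma}\label{lem:trace}
Every Gram matrix $X\succeq0$ of $M$ satisfies $\Tr X\le(4n)^d\,\|M\|_\infty$.
\end{lemma}

\begin{proof}
Let $\theta$ be uniformly distributed on $[0,2\pi]^n$, and put $\xi_j=e^{\iu\theta_j}+e^{-\iu\theta_j}\in[-2,2]$. For $|\alpha|=d$, the product $\xi^\alpha$ expands as $e^{\iu\alpha^T\theta}$ plus terms $e^{\iu\gamma^T\theta}$ with $\gamma\in\mathbb Z^n$ and $\gamma_1+\dots+\gamma_n<d$. So if $q=\sum_{|\alpha|=d}q_\alpha x^\alpha$ is a real form, then $q_\alpha$ is the Fourier coefficient of $q(\xi)$ at frequency $\alpha$. By Parseval's identity,
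\[
 \sum_{|\alpha|=d}q_\alpha^2\le\E\big[q(\xi)^2\big].
\]
Write $X=\sum_k u_ku_k^T$, with each $u_k$ supported on one block. As the monomials in a block are distinct, $\|u_k\|_2^2$ is the sum of the squared coefficients of the form $u_k^Tv$. Hence
\[
 \Tr X=\sum_k\|u_k\|_2^2\le\sum_k\E\big[(u_k^Tv(\xi))^2\big]=\E\big[f_M(\xi)\big]\le(4n)^d\,\|M\|_\infty,
\]
where the last step uses~\eqref{eq:expand}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

By the hypotheses, we can write down an integer $R=2^{\poly(n)}$, depending only on $n$, that is at least as large as each of
\[
 n+1,\quad\|b\|_1,\quad\|C\|_\infty,\quad\sum_{i=1}^m\|A_i\|_\infty,\quad\|y^*\|_\infty,\quad\|\bar y\|_\infty,\quad\frac n{\lambda_{\min}(P)}.
\]
Since $J\preceq nI$, we have $P-J/R\succeq0$. Thus~\eqref{eq:incl} gives
\begin{equation}\label{eq:slater}
 M(\bar y)-J/R=(P-J/R)+N\in\MC.
\end{equation}

\subsection{A penalized program}
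Consider
\begin{equation}\label{PEN}\tag{PEN}
 \min\big\{b^Ty+2R^3t\ :\ M(y)+tJ\in\MC,\ \ y\in[-R,R]^m,\ \ t\in[0,3R]\big\}.
\end{equation}

\begin{lemma}\label{lem:penalty}
The optimal value of~\eqref{PEN} is $p_{\MC}$.
\end{lemma}

\begin{proof}
The point $(y^*,0)$ is feasible and has value $b^Ty^*=p_{\MC}$. Conversely, let $(y,t)$ be feasible, and put $y':=(y+Rt\,\bar y)/(1+Rt)$. By~\eqref{eq:slater},
\[
 (1+Rt)\,M(y')=\big(M(y)+tJ\big)+Rt\,\big(M(\bar y)-J/R\big)\in\MC.
\]
So $y'$ is feasible for~\eqref{CPC}. Using $b^T(\bar y-y^*)\le2R^2$, we get
\begin{equation}\label{eq:gap}
\begin{split}
 0\le(1+Rt)(b^Ty'-p_{\MC})&=b^Ty+Rt\,b^T(\bar y-y^*)-p_{\MC}\\
 &\le b^Ty+2R^3t-p_{\MC}.
\end{split}
\end{equation}
Hence $(y,t)$ has value at least $p_{\MC}$.
\end{proof}

\subsection{Polynomial-time computation of \texorpdfstring{\eqref{PEN}}{(PEN)}}
Let $V$ be the affine space of all matrices
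\[
 Z=X\oplus\Diag(R+y_1,\,R-y_1,\,\dots,\,R+y_m,\,R-y_m,\,t,\,3R-t),
\]
where $y\in\R^m$, $t\in\R$, and $X$ is a Gram matrix of $M(y)+tJ$. Both $y$ and $t$ are linear functions of the diagonal of $Z$, and hence so is $b^Ty+2R^3t$. The equations of $V$ prescribe the zero pattern of $Z$, fix the sum of each of the last $m+1$ pairs of diagonal entries, and equate the coefficients in $v^TXv=f_{M(y)+tJ}$. They are rational and, as $d$ is fixed, can be written down in time $\poly(n)$.

By~\eqref{eq:gram}, program~\eqref{PEN} is the SDP that minimizes $b^Ty+2R^3t$ over $\MF=\{Z\in V:Z\succeq0\}$. We now supply the two balls required by Theorem~\ref{thm:sdp}.

\subsubsection*{The inner ball}
Take $y=0$ and $t=2R$. All entries of $M(0)+2RJ=2RJ-C$ are at least $R$. By~\eqref{eq:expand}, we therefore have
\[
 f_{2RJ-C}=\sum_{|\alpha|=d}a_\alpha\,(x^\alpha)^2\quad\text{with rational }a_\alpha\ge R\ge n+1.
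\]
Divide each $a_\alpha$ equally among the at most $n+1$ positions of $x^\alpha$ in $v$. This gives a diagonal Gram matrix of $2RJ-C$ whose diagonal entries are at least $1$. The corresponding $Z_0\in V$ is computable in time $\poly(n)$ and satisfies $Z_0\succeq I$. So every $Z\in V$ with $\|Z-Z_0\|_F\le1$ lies in $\MF$, and we take $R_1=1$.

\subsubsection*{The outer ball}
For $Z\in\MF$, we have $\|M(y)+tJ\|_\infty\le R^2+R+3R\le5R^2$. Lemma~\ref{lem:trace} then gives
\[
 \|Z\|_F\le\Tr Z\le T:=5R^2(4n)^d+(2m+3)R.
\]
This applies to $Z_0$ as well, so we take $R_2=2T\le2^{\poly(n)}$.

\medskip
Theorem~\ref{thm:sdp} now solves~\eqref{PEN} to within $\ep$ in time $\poly(n,\log(1/\ep))$. By Lemma~\ref{lem:penalty}, the value it returns lies in $[p_{\MC},\,p_{\MC}+\ep]$. This proves Theorem~\ref{thm:main}.\qed

\begin{obs}\label{obs:more}
The algorithm uses only $R$, $\ep$ and the data of~\eqref{CP}. Its analysis needs (intSPN) only through~\eqref{eq:slater}, so it suffices that some real $\bar y\in[-R,R]^m$ has $M(\bar y)-J/R\in\MC$. If a rational such $\bar y$ is known, then the point $y'$ formed from the output $(y,t)$ is rational and exactly feasible for~\eqref{CPC}, and $b^Ty'\le p_{\MC}+\ep$ by~\eqref{eq:gap}.
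\end{obs}

\begin{thebibliography}{PSVM25}

\bibitem[CLR95]{CLR95}
M.-D. Choi, T.~Y. Lam, and B.~Reznick.
Sums of squares of real polynomials.
\emph{Proc. Sympos. Pure Math.}, 58(2):103--126, 1995.

\bibitem[dKP02]{dKP02}
E.~de Klerk and D.~V. Pasechnik.
Approximation of the stability number of a graph via copositive programming.
\emph{SIAM J. Optim.}, 12(4):875--892, 2002.

\bibitem[dKV16]{dKV16}
E.~de Klerk and F.~Vallentin.
On the Turing model complexity of interior point methods for semidefinite programming.
\emph{SIAM J. Optim.}, 26(3):1944--1961, 2016.

\bibitem[GLS81]{GLS81}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
The ellipsoid method and its consequences in combinatorial optimization.
\emph{Combinatorica}, 1:169--197, 1981.

\bibitem[GMV26]{GMV26}
N.~G\"artner, V.~Magron, and F.~Vallentin.
Sums of squares in polynomial time.
arXiv:2606.25118, 2026.

\bibitem[GPS23]{GPS23}
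S.~Gribling, S.~Polak, and L.~Slot.
A note on the computational complexity of the moment-SOS hierarchy for polynomial optimization.
In \emph{Proc. ISSAC}, 2023. arXiv:2305.14944.

\bibitem[KHJ17]{KHJ17}
M.~Korda, D.~Henrion, and C.~N. Jones.
Convergence rates of moment-sum-of-squares hierarchies for optimal control problems.
\emph{Systems Control Lett.}, 100:1--5, 2017.

\bibitem[O'D17]{OD17}
R.~O'Donnell.
SOS is not obviously automatizable, even approximately.
In \emph{Proc. ITCS}, 2017.

\bibitem[Par00]{Par00}
P.~A. Parrilo.
\emph{Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization}.
PhD thesis, California Institute of Technology, 2000.

\bibitem[PSVM25]{PSVM25}
M.~Palomba, L.~Slot, L.~F. Vargas, and M.~Mastrolilli.
Computational complexity of sum-of-squares bounds for copositive programs.
arXiv:2501.03698, 2025.

\bibitem[PVZ07]{PVZ07}
J.~Pe\~na, J.~Vera, and L.~F. Zuluaga.
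Computing the stability number of a graph via linear and semidefinite programming.
\emph{SIAM J. Optim.}, 18(1):87--105, 2007.

\bibitem[RW17]{RW17}
P.~Raghavendra and B.~Weitz.
On the bit complexity of sum-of-squares proofs.
In \emph{Proc. ICALP}, 2017. arXiv:1702.05139.

\bibitem[VB96]{VB96}
L.~Vandenberghe and S.~Boyd.
Semidefinite programming.
\emph{SIAM Rev.}, 38(1):49--95, 1996.

\bibitem[Vis46]{Vis46}
C.~Visser.
A generalization of Tchebychef's inequality to polynomials in more than one variable.
\emph{Nederl. Akad. Wetensch. Proc.}, 49:455--456, 1946.

\bibitem[Zan67]{Zan67}
W.~I. Zangwill.
Non-linear programming via penalty functions.
\emph{Management Sci.}, 13(5):344--358, 1967.

\end{thebibliography}

\end{document}
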